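\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}
\newcommand{\ceiling}[1]{\left\lceil{#1}\right\rceil}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\bid}{\mathcal{D}}
\newcommand{\msum}[1]{\mathrm{sum}({#1})}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Near-Optimal Bid Sequences for Multiple-Object Auctions\\
with Non-Pooling Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under {\em non-pooling collusion}, the bidders in a group coordinate
their bids, but each bid is paid from one member's budget. Only the
highest bid of each group on an object counts. A bidding algorithm is
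{\em position-randomized} if the bids are fixed in advance and only
their positions are random. We prove that for $n$ objects and a group
of any size with any budgets, every bidding algorithm can be replaced
by a position-randomized one that wins at most $O(\log^5 n)$ fewer
objects on average, whatever algorithms the other groups use. For two
groups with integer bids, we compute in polynomial time
position-randomized algorithms that are in equilibrium up to
$O(\log^5 n)$ objects. For real bids, we find the exact value of a
family of auctions that encodes bin packing, and a known integrality
gap then forces a loss of $\Omega(\sqrt{\log n/\log\log n})$ objects.

The upper bounds rest on a new rounding theorem. A solution of the
configuration linear program for $n$ items and bins of arbitrary
capacities can be made integral by discarding $O(\log^5 n)$ {\em
items}, whereas the classical polylogarithmic bounds count whole bins.
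Consequently, the multiple knapsack problem can be solved in
polynomial time up to $O(\log^5 n)$ times the largest profit of an
item.
\end{abstract}

\section{Introduction}

A bidder who spreads a fixed budget over many simultaneous auctions
has to randomize, since an opponent who can predict her bids can top
them cheaply. Economists study this situation as the Colonel Blotto
game \cite{Roberson,Hart}. Computer scientists have designed
algorithms for its equilibria \cite{Ahmadinejad,Beaglehole} and have
extended it to many bidders \cite{BEJ}.

Two further themes motivate this paper. The first is security. Kao,
Qi, and Tan \cite{KQT} introduced {\em position-randomized} bidding, in
which a bidder fixes a sequence of bids and has it permuted at random.
Both the sequence and the permuting algorithm may leak to an
adversary. Chen, Kao, and Lu \cite{CKL} found an optimal sequence for
two bidders with unequal budgets. The second theme is collusion.
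Kovenock and Roberson \cite{KR} studied allies who compete for
separate sets of objects and may transfer money. A group that pools
all its money is simply one bidder. Chen et al.~\cite{CKL} asked for
optimal or approximate equilibria when the members of a group
cooperate but cannot pool. We study their question for arbitrary
budgets, in the following model.

\begin{itemize}
\item[M1] There are $n\geq 2$ objects. The bidders are partitioned
into {\em groups}, and each bidder has her own positive budget. A group
aims to maximize the expected number of objects won by its members.

\item[M2] Each bidder places a nonnegative bid on each object, and her
bids total at most her budget. The bid of a group on an object is the
highest bid of its members. The object goes to the group with the
highest bid, and a tie is broken uniformly at random among the tied
groups. Bids are real numbers unless we say that they are restricted to
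integers.

\item[M3] A {\em bidding algorithm} of a group is a joint probability
distribution of its members' bid sequences. Different groups randomize
independently. A group may know the algorithms of the others, but not
their random choices. An algorithm is {\em position-randomized} if each
member always uses a permutation of one fixed initial sequence.
\end{itemize}

The {\em guarantee} of an algorithm is the infimum of its expected
winning over all algorithms of the other groups. A choice of one
algorithm per group is a {\em $c$-equilibrium} if no group can gain more
than $c$ objects on average by switching to another algorithm,
position-randomized or not. In a $c$-equilibrium, learning the
algorithms of all the others is worth at most $c$ objects to a group.

For a single bidder, the restriction to position-randomized algorithms
costs at most one object (see the remark after
Theorem~\ref{thm:simulate}). Applying this to each member of a group
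only bounds the cost by the size of the group. We prove that the
worst-case cost is $(\log n)^{\Theta(1)}$, and we use the upper bound to
construct approximate equilibria.

\begin{enumerate}
\item Every bidding algorithm of every group can be replaced by a
position-randomized one that wins at most $O(\log^5 n)$ fewer objects
against any opposing algorithms (Theorem~\ref{thm:simulate}).

\item For two groups with integer bids, a position-randomized
$O(\log^5 n)$-equilibrium can be computed in deterministic polynomial
time, even if the budgets are written in binary. For $g$ groups with
integer bids, a position-randomized $O(g\log^5 n)$-equilibrium exists.
For two groups with real bids, we prove existence for all but
countably many scalings of one group's budgets
(Theorem~\ref{thm:equilibria}).

\item For a family of two-group auctions with real bids, we find an
exact equilibrium. Its value is given by the linear relaxation of a bin
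packing instance, while the best position-randomized guarantee is
given, up to half an object, by the integral optimum
(Theorem~\ref{thm:exact}). Known results on bin packing then show that
the cost can be $\Omega(\sqrt{\log n/\log\log n})$
(Corollary~\ref{cor:lower}).
\end{enumerate}

The main work is a theorem about packing, in which members are bins and
bids are items. A bidding algorithm yields a solution of the
configuration linear program of Gilmore and Gomory \cite{GG}, and
initial sequences correspond to an integral solution. Two kinds of
rounding are classical. One gives up an item in every bin \cite{ST}.
The other gives up a few whole bins: $O(\log^2 n)$ in the algorithm of
Karmarkar and Karp \cite{KK}, and $O(\log n)$ in that of Hoberg and
Rothvoss \cite{HR}. Neither suffices here, because each lost bid may be
a lost object. With $\sqrt n$ bins that hold $\sqrt n$ items each, both
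bounds allow a loss of order $\sqrt n$ items.

Theorem~\ref{thm:round} shows that it is enough to give up
$O(\log^5 n)$ items, for any number of bins of any capacities. To our
knowledge, this is the first polylogarithmic bound on the number of
items. It also applies to the multiple knapsack problem, which has
polynomial-time approximation schemes \cite{CK,Jansen} but no fully
polynomial one unless $\mathrm{P}=\mathrm{NP}$ \cite{CK}. We solve that
problem up to an additive error of $O(\log^5 n)$ times the largest
profit (Corollary~\ref{cor:knapsack}). The number of discarded items
cannot be a constant. The additive integrality gap of bin packing was
recently shown to be unbounded \cite{OpenAI}, then $\Omega(\log^* n)$
with three items per bin \cite{DoronArad}, and then
$\Omega(\sqrt{\log n/\log\log n})$ \cite{Slot}.

Our proof keeps the outer loop of Karmarkar and Karp, which alternates
grouping of sizes \cite{FL} with passing to a vertex of the linear
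program. The new part is a way to pay for the grouping. Where sizes are
close together, grouping moves many items but little volume, and a
small sample of bins can absorb the change. Those bins must then be
repacked almost without waste. Where sizes are far apart, exchanges of
items achieve this, in the spirit of the differencing method
\cite{KKdiff}. We work at a scale where the sizes pass from being far
apart to being close together, so that both tools are available.

We need a few definitions. All sets of bids are multisets. For a finite
multiset $X$ of positive numbers, let $\msum{X}$ be its total, and let
$\tau_X(x)$ be the number of its elements that are at least $x$. Thus
$\msum{X}=\int_0^\infty\tau_X$. A {\em tail} is a bounded, nonincreasing,
left-continuous function $T:(0,\infty)\to[0,\infty)$ that vanishes for
large $x$. The function $\floor{T}$ is then an integer-valued tail, so
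it equals $\tau_X$ for a unique multiset $X$, which we denote by $[T]$.

A {\em bid set} of a member is a finite multiset of positive numbers
whose total is within her budget. A {\em plan} gives each member $i$ of
a group a random bid set $C_i$. The tail of the plan is
$T=\sum_i\mathbf{E}\,\tau_{C_i}$. The plan is {\em $n$-bounded} if
$T\leq n$ and every bid set has at most $n$ bids. It is {\em finite} if
every $C_i$ has finitely many possible values. A member is {\em
undecided} if $C_i$ is not constant, and a plan without undecided members
is a {\em packing}. A multiset {\em can be packed} if it can be
partitioned into one bid set per member.

Section~\ref{sec:round} turns a plan into a packing.
Section~\ref{sec:auction} derives the bidding algorithms.
Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:open} lists open problems.

\section{The bid sets of a colluding group}\label{sec:round}

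The main result of this section is Theorem~\ref{thm:round}, which packs
all but $O(\log^5 n)$ elements of $[T]$. Up to that theorem, all plans
are finite and all bids are at most 1, and we measure losses in money.
We say that replacing a plan with tail $T$ by a plan with tail $T'$ {\em
costs at most $c$} if
\[
T\leq T'+E\quad\text{for some tail $E$ with }\int_0^\infty E\leq c.
\]
The costs of successive replacements add up. Deleting a multiset $X$
from a packing costs at most $\msum{X}$. Since all bids are at most 1,
lowering a tail by at most $c$ at each point costs at most $c$.

An {\em entry} of a plan is one occurrence of a bid in one of the
possible bid sets of a member. Its {\em amount} is the bid, and its {\em
weight} is the probability of that bid set. So $T(x)$ is the total
weight of the entries of amount at least $x$.

\subsection{Technical lemmas}

The next fact follows by matching the $j$-th largest element of $X$
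with the $j$-th largest element of $Y$.

\begin{fact}\label{fact:inject}
If $\tau_X\leq\tau_Y$, then there is an injection from $X$ to $Y$ that
maps each element to one that is at least as large.
\end{fact}

\begin{lemma}\label{lem:vertex}
If the entries of some set of members have at most $d$ distinct
amounts, then the probabilities of their bid sets can be changed,
without changing their total tail, so that at most $d$ of them are
undecided.
\end{lemma}
\begin{proof}
Suppose that there are $k$ such members. Consider the nonnegative
probabilities that sum to 1 for each member and preserve the total
weight of each amount. They form a nonempty polytope defined by at most
$k+d$ equations. A vertex has at most $k+d$ positive coordinates, and
each member has at least one.
\end{proof}

The next lemma finds a few members who own some weight in many places.

\begin{lemma}\label{lem:sample}
Consider $Q$ disjoint sets of entries, owned by at most $M$ members in
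all. Suppose that each set has weight $b\geq 2\sigma$, where $\sigma>0$.
Then one can choose at most $Q+4M\sigma/b$ members who together own
weight at least $\sigma$ in each of at least $Q/2$ of the sets.
\end{lemma}
\begin{proof}
Choose members one at a time. Call a set {\em deficient} if the chosen
members own less than $\sigma$ in it. Let $\gamma=Qb/(4M)$. While more
than $Q/2$ sets are deficient, the unchosen members own at least $Qb/4$
in deficient sets. We choose one who owns at least $\gamma$ there.

Let $\Phi$ be the sum over all sets of
$\min\{\sigma+\gamma,\text{weight owned by chosen members}\}$. The term of
a deficient set has room to grow by $\gamma$, so each step raises $\Phi$
by at least $\gamma$. Hence there are at most
$Q(\sigma+\gamma)/\gamma=Q+4M\sigma/b$ steps.
\end{proof}

The next lemma shows that well-separated bids allow budgets to be spent
almost exactly.

\begin{lemma}\label{lem:fill}
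Consider $J$ members and a multiset $X$ of numbers in $(0,1]$. Suppose
that $\msum{X}$ exceeds the total budget by at most $e\geq 0$.
\begin{enumerate}
\item\label{fill1} $X$ can be packed after deleting bids of total at
most $e+J$.

\item\label{fill2} Let $\rho$ and $h$ be positive integers, let
$R=2^\rho$, and let $\delta\geq 8/(hR)$. Suppose that $X$ contains
disjoint {\em piles} $X_1,\ldots,X_R$ such that
\begin{enumerate}
\item each bid in $X_{r+1}$ exceeds each bid in $X_r$ by at least $\delta$;
\item each pile has at least $\rho\ceiling{4Jh/R}$ bids; and
\item each budget is at least $2\rho h$ times the largest bid in the piles.
\end{enumerate}
Then $X$ can be packed after deleting bids of total at most $e+4J/R+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement~\ref{fill1}. Assign bids to members as long as some bid fits.
If a bid is left over, then every member has less than 1 unspent.

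Statement~\ref{fill2}. Let $d$ be one of the $\rho$ numbers
$1,2,4,\ldots,R/2$. Divide the piles into $R/(2d)$ runs of $2d$
consecutive piles. The runs span disjoint subintervals of $(0,1]$, so at
least half of them span length at most $4d/R$. In each such run, match
the $r$-th pile with the $(r+d)$-th pile for $r=1,\ldots,d$. This gives
at least $R/4$ matches. From each match, form $\ceiling{4Jh/R}$ pairs of
bids, with one bid from each of the two piles. We obtain at least $Jh$
pairs, called {\em $d$-pairs}, whose differences lie in
$[d\delta,4d/R]$. By (b), the pairs for all values of $d$ can be taken
disjoint.

Reserve $h$ of the $d$-pairs, for every $d$, for each of the first $J-1$
members. Call all unreserved bids {\em ordinary}. The members act in
order, and each does the following.
\begin{enumerate}
\item[(i)] She takes the bids that her predecessor left from the
predecessor's pairs, and the smaller bid of each of her own pairs. These
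are at most $2\rho h$ bids, and they fit by (c).
\item[(ii)] She takes ordinary bids as long as one fits.
\item[(iii)] For $d=R/2,R/4,\ldots,1$ in this order, she goes through her
$d$-pairs and exchanges the smaller bid for the larger one whenever her
budget allows.
\end{enumerate}
The last member has no pairs, so every reserved bid is packed. If every
ordinary bid is packed too, then we are done.

Otherwise, every member has less than 1 unspent after (ii). Consider any
member but the last. We claim that she has less than $8d/R$ unspent
before her $d$-pairs and less than $4d/R$ after them. The first bound
holds for $d=R/2$. Whenever it holds, some exchange of a $d$-pair is
refused, since all $h$ exchanges together need at least
$hd\delta\geq 8d/R$. At that moment less than $4d/R$ is unspent. This is
the second bound, and it is also the first bound for $d/2$. Hence she
ends with less than $4/R$ unspent. The unspent money of all members is
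thus less than $4J/R+1$, and the statement follows.
\end{proof}

\subsection{Halving the number of undecided members}

Let $\ell=\ceiling{\log_2 n}$ and $\lambda=2^{17}\ell$. This subsection
considers at most $M\leq n$ members whose budgets lie in an interval
$[W,2W)$ and whose entries have total weight at most $n$. A member is
{\em active} until we {\em retire} her by giving her one final bid set.
Each entry of an active member is marked {\em loose} or {\em settled}. We
aim to settle all these entries on few distinct amounts and then apply
Lemma~\ref{lem:vertex}.

We will sort entries by amount and cut the list into consecutive {\em
cells} of a given weight $\sigma$. If a cut falls inside an entry, then
we duplicate its bid set and divide the probability between the two
copies. This does not change the plan. To {\em lower} an entry is to
replace its amount by the smallest amount in its cell, which respects
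the budgets. Lowering entries of a cell with extreme amounts $u\leq v$
decreases the tail by at most $\sigma$, and only on $(u,v]$. These
intervals are disjoint for different cells.

\begin{lemma}\label{lem:stage}
Let $G$ be a power of two with $64\leq G\leq M$. Suppose that the loose
entries have total weight $N\geq\lambda M$. At cost $O(\lambda M/G)$, one
can retire some members, and lower and settle some loose entries of the
others, so that
\begin{enumerate}
\item the newly settled entries have at most $G$ distinct amounts, and
\item the total weight of the loose entries drops by at least $N/64$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sort the loose entries by nondecreasing amount. Cut the first half of
the list, of weight $N/2$, into $G$ cells of weight $\sigma=N/(2G)$. The
active members spend less than $2WM$ on average, and the second half of
the list has weight $N/2$. Therefore,
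\begin{equation}\label{eq:small}
\text{every amount in a cell is at most }4WM/N.
\end{equation}

Step 1: choosing a scale. Let $p$ be a power of two with
$16\leq p\leq G/4$. Divide the cells into $p$ runs of $G/p$ consecutive
cells, called {\em $p$-blocks}. The {\em range} of a block is the closed
interval from its smallest amount to its largest. A $p$-block is {\em
wide} if its range is longer than
\[
\delta_p=\frac{\lambda M}{Np},
\]
and {\em narrow} otherwise. Let $P$ be the largest $p$ for which at least
half of the $p$-blocks are wide. If there is no such $p$, let $P=8$.

Step 2: choosing the members to retire. We make two selections, at
least one of which applies.
\begin{enumerate}
\item[(A)] Suppose $P\geq 16$. List $P/2$ wide $P$-blocks in order, and
keep every second one. Each of these $P/4$ blocks has weight
$\sigma G/P\geq 2\sigma$. By Lemma~\ref{lem:sample}, at most $P/4+4MP/G$
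members own weight at least $\sigma$ in each of $R=P/8$ of them. Call
these $R$ blocks the {\em pile blocks}. A wide block lies between any
two, so their ranges are more than $\delta_P$ apart.

\item[(B)] Suppose $P<G/4$. By the choice of $P$, there are $P$ narrow
$2P$-blocks. The lower half of each has weight
$\sigma G/(4P)\geq 2\sigma$. By Lemma~\ref{lem:sample}, at most
$P+16MP/G$ members own weight at least $\sigma$ in the lower half of each
of $P/2$ of them. Call these $P/2$ blocks the {\em rounding blocks}.
\end{enumerate}
We will retire the $J$ members chosen in (A) or (B). By $G\leq M$, we have
\begin{equation}\label{eq:J}
J\leq 22MP/G.
\end{equation}
Put all their entries, loose or settled, into a {\em stock}. The stock
is just a collection of weighted amounts. The integral of its tail is at
most the total budget of the $J$ members.

Step 3: settling entries. Consider a rounding block, and let $u\leq v$
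be the extreme amounts of its upper half. Lower and settle all entries
of the upper half that are not in the stock. This decreases the total
tail by at most $\sigma$, and only on $(u,v]$. Next, take weight $\sigma$
of the stock from the lower half, where all amounts are at most $u$, and
raise its amounts to $v$. This increases the total tail by $\sigma$ on
$(u,v]$. Hence the two operations together decrease the total tail
nowhere. We perform them in every rounding block.

Let $S$ be the resulting tail of the stock, and let $X=[S]$. Replacing
$S$ by $\tau_X$ costs at most 1. Since the rounding blocks are narrow,
$\msum{X}$ exceeds the total budget of the $J$ members by at most
\[
e=\frac{P}{2}\cdot\sigma\cdot\delta_{2P}=\frac{\lambda M}{8G}.
\]

Step 4: packing the stock. We retire the $J$ members by packing $X$. If
$P=8$, then Lemma~\ref{lem:fill}(\ref{fill1}) and (\ref{eq:J}) do this at
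cost at most $e+176M/G$.

Suppose $P\geq 16$. We apply Lemma~\ref{lem:fill}(\ref{fill2}) with
$R=P/8=2^\rho$, $\delta=\delta_P$, and
\[
h=\ceiling{\frac{8}{R\delta_P}}=\ceiling{\frac{64N}{\lambda M}}
\leq\frac{65N}{\lambda M}.
\]
Note that $1\leq\rho\leq\ell$. The $r$-th pile consists of the elements of
$X$ in the range of the $r$-th pile block. Condition (a) holds by (A).

Every $2P$-block lies within a $P$-block, so Step 3 moves no weight of a
pile block out of its range. The stock therefore still has weight at
least $\sigma$ in that range, and each pile has at least $\floor{\sigma}$
bids. By (\ref{eq:J}), we have $4J/R\leq 704M/G$, and thus
\[
\rho\ceiling{\frac{4Jh}{R}}
\leq\ell\cdot\frac{705M}{G}\cdot\frac{65N}{\lambda M}
=\frac{91650\,\ell}{\lambda}\,\sigma\leq\sigma.
\]
The left side is an integer, so Condition (b) holds.

By (\ref{eq:small}), any $2\rho h$ bids from the piles total at most
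\[
2\ell\cdot\frac{65N}{\lambda M}\cdot\frac{4WM}{N}
=\frac{520\,\ell}{\lambda}\,W\leq W,
\]
even if each is as large as possible. So Condition (c) holds. Packing
$X$ therefore costs at most $e+704M/G+1$.

In both cases the total cost is $O(\lambda M/G)$. Each newly settled entry
has the smallest amount of one of the $G$ cells, which proves
Statement~1. For Statement~2, first suppose $P<G/4$. Every entry in the
upper half of a rounding block has been settled or belonged to a member
who is now retired. These entries have weight
$\frac{P}{2}\cdot\frac{N}{8P}=N/16$. If $P=G/4$, then the retired members
owned loose weight at least $R\sigma=N/64$ in the pile blocks.
\end{proof}

\begin{lemma}\label{lem:halve}
At cost $O(\log^3 n)$, one can obtain a plan in which at most $M/2$ of
the members are undecided, and their entries have total weight at most
$n$.
\end{lemma}
\begin{proof}
Case 1: $M<2^{14}\ell$. Let $S$ be the total tail of the members. Replace
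it by $\floor{S}$, and pack $[S]$ by Lemma~\ref{lem:fill}(\ref{fill1}) with
$e=0$. The cost is at most $M+1$, and nobody is undecided.

Case 2: $M\geq 2^{14}\ell$. Let $G$ be the largest power of two that is at
most $M/(256\ell)$. Then $G\geq 64$ and $M/G<512\ell$. Make all members
active and all entries loose. Apply Lemma~\ref{lem:stage}, with $M$ and
$G$ fixed, as long as the loose weight is at least $\lambda M$. Since
$(63/64)^{64\ell}n<1$, there are at most $64\ell$ applications. Each costs
$O(\ell^2)$. The settled entries have at most $64\ell G\leq M/4$ distinct
amounts.

Cut the remaining loose entries into $\floor{M/4}$ cells of equal weight,
and lower them all. Each cell has weight at most $8\lambda$, so this costs
at most $8\lambda$. The entries of the active members now have at most
$M/2$ distinct amounts, and we apply Lemma~\ref{lem:vertex} to these
members. No step increases the total weight of the active members.
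\end{proof}

\subsection{An upper bound on the number of discarded bids}

\begin{lemma}\label{lem:volume}
There is a positive integer $V=V(n)=O(\log^5 n)$ with the following
property. Every finite $n$-bounded plan whose bids are at most 1 and have
at most $n$ distinct amounts can be turned into a packing at cost at
most $V$.
\end{lemma}
\begin{proof}
Delete all entries of amount less than $1/n$. This costs at most 1. By
Lemma~\ref{lem:vertex}, we may assume that at most $n$ members are
undecided. Each of them has a nonempty bid set, so her budget is at least
$1/n$. A bid set totals at most $n$, so we may reduce every larger budget
to $n$. The undecided members then fall into $O(\log n)$ classes, each
with budgets in an interval $[W,2W)$. In each class, apply
Lemma~\ref{lem:halve} to the undecided members until none is left. This
takes $O(\log n)$ applications per class.
\end{proof}

The rest of the paper writes $K=3V(n)=O(\log^5 n)$.

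\begin{theorem}\label{thm:round}
Let $T$ be the tail of an $n$-bounded plan, for any number of members
with any budgets. Then $[T]$ can be packed after deleting its $K$ largest
elements. The tail $\tau$ of this packing satisfies
\begin{equation}\label{eq:sandwich}
T-K-1\leq\tau=\max\{0,\floor{T}-K\}\leq T.
\end{equation}
If the plan is finite and is listed with rational numbers, then the
packing can be computed deterministically in time polynomial in $n$ and
the length of the input.
\end{theorem}
\begin{proof}
Let $X=[T]$, and assume $|X|>K$, since otherwise nothing has to be packed.
Round each bid of the plan down to the nearest element of $X$, and delete
it if there is none. The tail does not change at the elements of $X$, so
it is still at least $\tau_X$. The plan is now finite and has at most $n$
distinct amounts.

Choose the unit of money so that the $(K+1)$-st largest element of $X$ is
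1. Reduce every number greater than 1 to 1, both in the bid sets and in
$X$. Let $X'$ be the resulting multiset. Call its $K$ elements that come
from the $K$ largest elements of $X$ {\em dummies}. Each dummy equals 1,
and the tail of the plan is at least $\tau_{X'}$.

Lemma~\ref{lem:volume} gives a packed multiset $Y$ and a tail $E$ with
$\tau_{X'}\leq\tau_Y+E$ and $\int E\leq V$. By integrality,
$\tau_{X'}\leq\tau_Y+\floor{E}$. By Fact~\ref{fact:inject}, we can thus
pack all of $X'$ except for elements of total at most $V$. In particular,
at least $K-V=2V$ dummies are packed.

Put each unpacked element that is not a dummy into its own bundle, and
merge two bundles whenever their total is at most 1. In the end any two
bundles total more than 1, so there are fewer than $2V$ bundles. Put each
bundle in the place of a packed dummy, and remove the other dummies. This
is the required packing, and (\ref{eq:sandwich}) is immediate.

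As for the running time, there are polylogarithmically many stages. Each
consists of sorting, greedy choices, or finding a vertex of an explicitly
given polytope. No new amount is ever created, and each cut adds only one
bid set. Each stage multiplies the common denominator of the
probabilities by a number of cells, or by a subdeterminant of an integer
matrix of polynomial size with entries at most $n$. Hence all numbers
have polynomial length.
\end{proof}

Theorem~\ref{thm:round} has an application outside auctions. The {\em
multiple knapsack problem} has $n$ items with positive sizes and profits,
and bins with arbitrary capacities. The goal is to pack items of maximum
total profit. Its configuration linear program chooses for each bin a
probability distribution over the sets of items that fit. It requires the
total probability $y_j$ of each item $j$ to be at most 1, and it maximizes
the expected profit.

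\begin{fact}[See \cite{FGMS}]\label{fact:lp}
A feasible solution of this program with at least $1-\epsilon$ times the
optimal value can be computed in time polynomial in $1/\epsilon$ and the
length of the input.
\end{fact}

\begin{corollary}\label{cor:knapsack}
There is a polynomial-time algorithm for the multiple knapsack problem
whose profit is at least the optimum minus $O(\log^5 n)\cdot p_{\max}$,
where $p_{\max}$ is the largest profit of an item.
\end{corollary}
\begin{proof}
Apply Fact~\ref{fact:lp} with $\epsilon=1/n$. This loses at most $p_{\max}$
and gives an $n$-bounded plan, with tail $T$, say. Number the items by
nonincreasing size, and let $Y_j=y_1+\cdots+y_j$. For $\theta\in(0,1]$,
select item $j$ if $(Y_{j-1},Y_j]$ meets $\theta+\mathbb{Z}$. A uniformly
random $\theta$ selects $j$ with probability $y_j$. There are at most $n+1$
distinct selections, and the best one has at least the profit of the
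fractional solution.

The tail of the selected sizes is at most $\ceiling{T}$. After deleting
the $K+1$ largest selected items, it is at most $\max\{0,\floor{T}-K\}$. By
Theorem~\ref{thm:round} and Fact~\ref{fact:inject}, the remaining items can
be packed in polynomial time. The total loss is at most $(K+2)p_{\max}$.
\end{proof}

\section{The bidding algorithms of the groups}\label{sec:auction}

A bidding algorithm of a group defines an $n$-bounded plan as follows. On
each object keep one highest bid of the group, and let $C_i$ consist of the
positive bids of member $i$ that are kept. The tail $T(x)$ of this plan is
the expected number of objects on which the group bids at least $x$.

Conversely, take a packing with at most $n$ bids, and add zeros to obtain
exactly $n$. Placing these bids on the objects by any random permutation is
a position-randomized algorithm. The initial sequence of a member is her
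bid set padded with zeros.

\subsection{An upper bound on the cost of fixing the bids}

\begin{theorem}\label{thm:simulate}
For every bidding algorithm of a group, there is a position-randomized
algorithm of that group whose expected winning is smaller by at most
$K+1=O(\log^5 n)$, against every choice of algorithms by the other groups.
\end{theorem}
\begin{proof}
Let $T$ be the tail of the algorithm. Let $x_1\geq\cdots\geq x_n$ be the
elements of $[T]$ padded with zeros. Let $\mu_j$ be the distribution of the
group's bid on object $j$. The disjoint union of $\mu_1,\ldots,\mu_n$ has
mass $n$. Order it by nonincreasing bid, and cut it into $n$ consecutive
slices of mass 1, splitting atoms where necessary. The bids greater than
$x_{r-1}$ have mass at most $r-1$. Hence, for $r\geq 2$, almost all bids in
slice $r$ are at most $x_{r-1}$.

Let $b_r=0$ for $r\leq K+1$, and let $b_r=x_{r-1}$ for $K+2\leq r\leq n$. By
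Theorem~\ref{thm:round}, these bids can be packed. Let $p_{rj}$ be the mass
of $\mu_j$ in slice $r$. The matrix $(p_{rj})$ is doubly stochastic. By the
Birkhoff--von Neumann theorem, some random permutation places $b_r$ on
object $j$ with probability $p_{rj}$. This is the new algorithm.

Fix the algorithms of the other groups. The probability of winning object
$j$ with bid $x$ is a nondecreasing function $f_j(x)\in[0,1]$. The old
algorithm wins $\sum_j\int f_j\,d\mu_j$. The first $K+1$ slices contribute at
most $K+1$ to this sum. Each later slice $r$ contributes at most
$\sum_j p_{rj}f_j(b_r)$, which is what $b_r$ wins in the new algorithm.
\end{proof}

{\em Remark.} For a single bidder, $\msum{[T]}\leq\int T$ is within her
budget. The same proof then works with $K=0$ and loses at most one object.

\subsection{Approximate equilibria}

The next lemma solves the two-group game with integer bids and
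unrestricted algorithms. Its proof combines two standard methods, the
Frank--Wolfe method \cite{FW} and projected gradient ascent
\cite{Zinkevich}. For two single bidders, Beaglehole et
al.~\cite{Beaglehole} obtained a polylogarithmic dependence on the budgets
by a different, randomized method.

\begin{lemma}\label{lem:solve}
Consider two groups with integer budgets and integer bids. For either
group, one can list a bidding algorithm whose guarantee is within 1 of that
group's value in the game, in deterministic time polynomial in $n$ and the
binary length of the list of budgets.
\end{lemma}
\begin{proof}
Write bids as binary strings of length $b$. We define vectors $\chi(x)$ and
$\chi'(y)$ with one coordinate for each binary string $w$ of length at most
$b$. If $|w|<b$, then $\chi(x)_w$ indicates that $x$ begins with $w1$, and
$\chi'(y)_w$ indicates that $y$ begins with $w0$. If $|w|=b$, then
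$2\chi(x)_w$ indicates $x=w$, and $\chi'(y)_w$ indicates $y=w$. So
$\inner{\chi(x)}{\chi'(y)}$ is the probability that bid $x$ wins against bid
$y$. These vectors have at most $b+1$ nonzero coordinates and norm at most
$r=\sqrt{b+1}$. We store only nonzero coordinates.

Let $U$ be the convex hull of the vectors $\frac1n\sum_{j=1}^n\chi(x_j)$ over
all bids $x_1,\ldots,x_n$ that the first group can pack. Define $U'$ from
$\chi'$ and the second group. If either group permutes its bids uniformly,
then the first group wins $n\inner{u}{v}$ objects, where $u\in U$ and
$v\in U'$ represent the two algorithms. Its value is therefore $n\omega$,
where $\omega=\max_{u\in U}\min_{v\in U'}\inner{u}{v}$. We find a point of $U$
that guarantees $\omega-1/n$, as an explicit convex combination of packings.
The second group is treated in the same way.

Step 1: linear optimization. Let $z$ have polynomially many nonzero
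coordinates and polynomial norm. We maximize $\inner{z}{u}$ over $U$ up to
any inverse polynomial error $\xi$. The function
$x\mapsto\inner{z}{\chi(x)}$ is constant on each of polynomially many
intervals, and it suffices to use their left ends as bids. Round its values
down to multiples of $\xi$. For each count $c\leq n$ and each rounded total
value, dynamic programming finds the least money with which $c$ bids attain
that value. This determines which counts and values each member can afford.
A second dynamic program over the members finds the largest total value
with total count $n$. The same method works for $U'$.

Step 2: projection. For such a $z$, we find a point of $U$ within distance
$\xi$ of the projection of $z$ onto $U$. Let $F(u)=\|u-z\|^2$, and start from
the point that represents $n$ zero bids. Given $u$, use Step 1 to find
$\hat u\in U$ that minimizes $\inner{\nabla F(u)}{\hat u}$ up to $\xi^2/4$.
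Move to $u+\gamma(\hat u-u)$, where $\gamma=\xi^2/(16r^2)$. By convexity, the
excess $\Delta=F(u)-\min_U F$ becomes at most
\[
(1-\gamma)\Delta+\gamma\xi^2/4+4r^2\gamma^2=(1-\gamma)\Delta+\gamma\xi^2/2.
\]
After polynomially many moves, $\Delta\leq\xi^2$. The squared distance from
$u$ to the projection is at most $\Delta$.

Step 3: ascent. Let $\eta=1/(4nr^2)$, $\xi=\eta/(8nr^2)$, and $k=8nr^2/\eta$.
Let $u_1$ represent $n$ zero bids. Given $u_t$, let $v_t\in U'$ minimize
$\inner{u_t}{v_t}$ up to $\xi$. Let $u_{t+1}\in U$ be within $\xi$ of the
projection of $u_t+\eta v_t$. If $u^*$ attains $\omega$, then
$\inner{u^*}{v_t}\geq\omega$, and so
\[
\|u_{t+1}-u^*\|^2\leq\|u_t-u^*\|^2
+2\eta\bigl(\inner{u_t}{v_t}-\omega\bigr)+\eta^2r^2+4r\xi.
\]
Sum this over $t=1,\ldots,k$. The average $\bar u$ of $u_1,\ldots,u_k$ satisfies
\[
\min_{v\in U'}\inner{\bar u}{v}
\geq\frac1k\sum_{t=1}^k\inner{u_t}{v_t}-\xi
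\geq\omega-\frac{2r^2}{\eta k}-\frac{\eta r^2}{2}-\frac{2r\xi}{\eta}-\xi
\geq\omega-\frac1n.
\]
Step 2 starts afresh each time, so $\bar u$ is a convex combination of
polynomially many packings, with coefficients of polynomial length. The
bidding algorithm draws one of these packings and permutes it uniformly.
\end{proof}

\begin{theorem}\label{thm:equilibria}
The following statements hold with $K=O(\log^5 n)$.
\begin{enumerate}
\item For two groups with integer budgets and integer bids, a
$(2K+4)$-equilibrium of position-randomized algorithms can be computed in
deterministic time polynomial in $n$ and the binary length of the list of
budgets.

\item For $g$ groups with integer bids, there is a $g(K+1)$-equilibrium of
position-randomized algorithms.

\item Consider two groups with real bids, and multiply all budgets of one
group by $R>0$. For all but countably many $R$, there is a
$(2K+4)$-equilibrium of position-randomized algorithms.
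\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that a group's algorithm is invariant under permutations of the
objects and has tail $T$. Its bid on any object is at least $x>0$ with
probability $T(x)/n$. Replace the algorithm by a uniform permutation of the
packing in Theorem~\ref{thm:round}; integer bids remain integers. By
(\ref{eq:sandwich}), each of these probabilities drops by between 0 and
$(K+1)/n$. The same then holds for the expectation of any nondecreasing
$[0,1]$-valued function of the bid. Hence, whatever algorithms the other
groups use, the replacement costs this group at most $K+1$ objects and gives
each other group between 0 and $K+1$ more.

Statement 1. Apply the replacement to the two algorithms of
Lemma~\ref{lem:solve}. Each group then guarantees its value minus $K+2$. The
two values sum to $n$, so no deviation yields more than the deviating group's
value plus $K+2$.

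Statement 2. The game is finite. By Nash's theorem on symmetric equilibria
\cite{Nash}, it has an equilibrium in which every algorithm is invariant
under permutations of the objects. Replace all $g$ algorithms. Each group
then wins at least its old winning minus $K+1$. By deviating, it wins at most
its old winning plus $(g-1)(K+1)$.

Statement 3. Let $\adv$ be the scaled group and $\bid$ the other. Let
$\underline v(R)$ be the supremum of the guarantees of $\adv$, and let
$n-\overline v(R)$ be that of $\bid$. Clearly
$\underline v(R)\leq\overline v(R)$. We show
$\overline v(R)\leq\underline v(R')$ for $R<R'$.

Choose $\epsilon>0$ so that passing from $R$ to $R'$ gives each member of
$\adv$ at least $n\epsilon$ more. Consider the finite game with scale $R$ in
which all bids are multiples of $\epsilon$ and $\adv$ wins all ties. Let $v$
be its value for $\adv$. An optimal algorithm of $\bid$ in that game holds
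$\adv$ to $v$ in the real game, as one sees by rounding the bids of $\adv$
down. So $\overline v(R)\leq v$. With scale $R'$, group $\adv$ can play
optimally for the finite game and add $\epsilon$ to its bid on every object.
Rounding the bids of $\bid$ down shows $\underline v(R')\geq v$.

The open intervals $(\underline v(R),\overline v(R))$ are therefore pairwise
disjoint, and only countably many are nonempty. For every other $R$ the game
has a value, and each group can guarantee its value minus 1. Apply
Theorem~\ref{thm:simulate} to both groups and conclude as in Statement~1.
\end{proof}

\section{A lower bound on the cost of fixing the bids}\label{sec:lower}

This section shows that Theorem~\ref{thm:simulate} is best possible up to
the exponent of the logarithm. Let $s_1,\ldots,s_m$ be rational numbers in
$(\frac14,\frac12)$. We consider the following auction with real bids and
$n=2m$ objects. Group $\adv$ has $m$ members, each with budget 1. Group
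$\bid$ has $m$ members, and its $i$-th member has budget $1-s_i$.

Let $\OPT$ be the least number of unit bins that hold items of sizes
$s_1,\ldots,s_m$. A {\em configuration} is a nonempty multiset $C$ of indices
with $\sum_{i\in C}s_i\leq 1$; it has at most three elements. A {\em
fractional cover} assigns weights $z_C\geq 0$ to the configurations so that
each index has total weight 1, counting multiplicity. Let $\LP$ be the
minimum of $\sum_C z_C$ over all fractional covers.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:primal}
For every fractional cover $z$, group $\bid$ has an algorithm with guarantee
at least $m-\sum_C z_C$. If $z$ is integral, then the algorithm is
position-randomized.
\end{lemma}
\begin{proof}
We assign bids to the elements of each configuration $C$. If $|C|=1$, there
are no bids. If $|C|=2$, each element bids $\frac12$. If $|C|=3$, let
$p\leq q$ be the two smallest sizes, and let $t=1-p-q$. Then
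$q\leq t<\frac12$, and the third size is at most $t$. The element of size $p$
bids both $q$ and $t$. The element of size $q$ bids $1-q$, and the third
element bids $1-t$. All these bids respect the budgets. They form a multiset
$B_C$ of $2(|C|-1)$ bids, which is invariant under $x\mapsto 1-x$.

Let $g_C(a)$ be the number of bids in $B_C$ that are less than $a$. We claim
that positive numbers $a_1,\ldots,a_k$ with total at most 1 satisfy
\begin{equation}\label{eq:dual}
\sum_j g_C(a_j)\leq|B_C|.
\end{equation}
Only numbers greater than $\frac14$ contribute, so there are at most three
contributors. The claim is clear for one. For two contributors $a$ and $a'$,
no $x\in B_C$ has both $x<a$ and $1-x<a'$, and the claim follows. If there are
three, then each is less than $\frac12$, so $|C|=3$ and each can exceed only
$q$ and $t$. A sum of five or more would need a total greater than
$2t+q\geq 1$. This proves (\ref{eq:dual}).

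Let $\tilde g_C(a)$ be $g_C(a)$ plus half the number of bids in $B_C$ that
equal $a$. Then (\ref{eq:dual}) also holds for $\tilde g_C$. This is clear if
$k=1$. If $k\geq 2$, lower one random $a_j$ by $(k-1)\epsilon$ and raise the
others by $\epsilon$, for a small $\epsilon>0$. Each number is raised with
probability at least $\frac12$, so it suffices to take the expectation of
(\ref{eq:dual}).

The algorithm is as follows. Member $i$ of $\bid$ picks one occurrence of $i$
in a configuration, where each occurrence in $C$ has probability $z_C$. She
makes the bids assigned to that occurrence. The group has at most $2m=n$ bids,
and it places them on distinct objects uniformly at random.

Fix the bids $a_1,\ldots,a_n$ of group $\adv$. They are paid by $m$ members, so
$\sum_j\tilde g_C(a_j)\leq m|B_C|$ for every $C$. Hence $\bid$ wins at least
\[
\frac1n\sum_C z_C\sum_{j=1}^n\bigl(|B_C|-\tilde g_C(a_j)\bigr)
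\geq\sum_C z_C\frac{|B_C|}{2}
=m-\sum_C z_C.
\]
If $z$ is integral, then each member has only one occurrence to pick.
\end{proof}

The next proof turns a dual solution into a distribution of bids. The function
$\varphi$ in it is a dual feasible function, a standard tool in bin packing
\cite{Lueker}.

\begin{lemma}\label{lem:dual}
Group $\adv$ has an algorithm against which every algorithm of $\bid$ wins at
most $m-\LP$ objects.
\end{lemma}
\begin{proof}
Allowing an index to have weight more than 1 does not change $\LP$. By duality,
there are thus $y_i\geq 0$ with $\sum_i y_i=\LP$ and $\sum_{i\in C}y_i\leq 1$ for
every configuration $C$. Let $\psi(a)$ be the largest total $y$-value of a
multiset of indices of total size at most $a$. Then $\psi$ is nondecreasing and
superadditive, $\psi(0)=0$, $\psi(1)\leq 1$, and thus $\psi(\frac12)\leq\frac12$.

Let $Q$ be a common denominator of the sizes. On the multiples of $1/Q$ in
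$[0,1]$, define
\[
\varphi(a)=\begin{cases}
\psi(a)&\text{if $a<\frac12$};\\
\frac12&\text{if $a=\frac12$};\\
1-\psi(1-a)&\text{if $a>\frac12$}.
\end{cases}
\]
Extend $\varphi$ by linear interpolation. It is a continuous distribution
function on $[0,1]$ with $\varphi(a)+\varphi(1-a)=1$. We claim that
\begin{equation}\label{eq:phi}
a_1+\cdots+a_k\leq 1-s_i\quad\text{implies}\quad
\varphi(a_1)+\cdots+\varphi(a_k)\leq 1-y_i
\end{equation}
for nonnegative $a_1,\ldots,a_k$.

First let all $a_j$ be multiples of $1/Q$, with $a_1$ the largest. The others
are less than $\frac12$. By superadditivity,
$y_i+\sum_{j\geq 2}\varphi(a_j)\leq\psi(1-a_1)$. In each of the three cases of the
definition, $\psi(1-a_1)\leq 1-\varphi(a_1)$. This proves (\ref{eq:phi}) on the
grid.

For general $a_j$, let $A_j=a_1+\cdots+a_j$, and let $\theta$ be uniform in
$[0,1)$. Replace $a_j$ by $(\floor{QA_j+\theta}-\floor{QA_{j-1}+\theta})/Q$. This is
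a neighboring grid point with mean $a_j$, so the mean of $\varphi$ at it is
$\varphi(a_j)$. The new total is at most $1-s_i$, since $1-s_i$ is a grid point.
Taking expectations proves (\ref{eq:phi}).

Group $\adv$ draws $x$ from $\varphi$. Its $j$-th member bids $x$ on object $2j-1$
and $1-x$ on object $2j$. On every object, a bid $a$ of $\bid$ then wins with
probability $\varphi(a)$. By (\ref{eq:phi}), $\bid$ wins at most
$\sum_i(1-y_i)=m-\LP$.
\end{proof}

\begin{lemma}\label{lem:integral}
From the initial sequences of a position-randomized algorithm of $\bid$ with
guarantee $v$, one obtains a packing of $s_1,\ldots,s_m$ into at most
$m-v+\frac12$ unit bins. If the bids are rational, this takes polynomial time.
\end{lemma}
\begin{proof}
Let $b_1\geq b_2\geq\cdots$ be the bids of all initial sequences, followed by
zeros, and let $\tau$ be the tail of the positive ones. Let $k$ be the minimum of
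$\tau(x)+\tau(1-x)$ over $0<x<1$. Group $\adv$ can bid $x$ on a uniformly random
half of the objects and $1-x$ on the rest. Then $\bid$ wins at most
$(\tau(x)+\tau(1-x))/2$ objects, so $v\leq k/2$.

For $1\leq j\leq k$, we have $b_j+b_{k+1-j}\geq 1$. Otherwise, any $x$ with
$b_j<x<1-b_{k+1-j}$ would give $\tau(x)+\tau(1-x)\leq(j-1)+(k-j)<k$. So there are
$\floor{k/2}$ disjoint pairs of bids, each with total at least 1. Both bids of a
pair are positive, since all budgets of $\bid$ are less than 1.

Form a multigraph on the members of $\bid$ in which each pair joins the owners of
its two bids. Consider a component with vertex set $I$ and $e$ edges. Its members
pay for all its pairs, so
\[
|I|-1\leq e\leq|I|-\sum_{i\in I}s_i<|I|.
\]
Hence $e=|I|-1$ and $\sum_{i\in I}s_i\leq 1$. Each component thus fits in a bin, and
there are $m-\floor{k/2}\leq m-v+\frac12$ components.
\end{proof}

\subsection{The value of the auction}

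\begin{theorem}\label{thm:exact}
The auction of this section has an exact equilibrium, in which $\bid$ wins
$m-\LP$ objects. The supremum of the guarantees of the position-randomized
algorithms of $\bid$ lies between $m-\OPT$ and $m-\OPT+\frac12$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:primal} to an optimal fractional cover. The resulting
algorithm and that of Lemma~\ref{lem:dual} form an equilibrium. The second claim
follows from Lemma~\ref{lem:primal}, applied to an optimal packing, and from
Lemma~\ref{lem:integral}.
\end{proof}

\begin{fact}\label{fact:gap}
The following hold for rational sizes in $(\frac14,\frac12)$.
\begin{enumerate}
\item {\rm (See \cite[Theorem 1]{Slot}.)} For every sufficiently large $m$, there
is an instance with $m$ items and
$\OPT-\LP=(\frac14+o(1))\sqrt{\ln m/\ln\ln m}$.

\item {\rm (See \cite{DoronArad}, which builds on \cite{OpenAI}.)} Unless
$\mathrm{P}=\mathrm{NP}$, there is no constant $c$ for which a polynomial-time
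algorithm always finds a packing into $\OPT+c$ bins.
\end{enumerate}
\end{fact}

\begin{corollary}\label{cor:lower}
Consider auctions between two groups with real bids.
\begin{enumerate}
\item For every sufficiently large even $n$, there is an auction with $n$ objects
in which every position-randomized algorithm of $\bid$ guarantees
$\Omega(\sqrt{\log n/\log\log n})$ fewer objects than some unrestricted algorithm.

\item Unless $\mathrm{P}=\mathrm{NP}$, there is no constant $c$ for which one can
always compute in polynomial time the initial sequences of a position-randomized
algorithm whose guarantee is within $c$ of the best such guarantee.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement 1 follows from Theorem~\ref{thm:exact} and Fact~\ref{fact:gap}(1). For
Statement~2, such an algorithm would guarantee at least $m-\OPT-c$. By
Lemma~\ref{lem:integral}, its sequences would give a packing into at most
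$\OPT+c+\frac12$ bins, contrary to Fact~\ref{fact:gap}(2).
\end{proof}

\section{Open problems}\label{sec:open}

The worst-case cost of position-randomized bidding under non-pooling collusion is
$\Omega(\sqrt{\log n/\log\log n})$ and $O(\log^5 n)$. Its exact order is open. In
particular, we do not know whether the number of items that must be discarded in
Theorem~\ref{thm:round} can grow faster than the worst-case integrality gap of bin
packing. For real bids, Theorem~\ref{thm:equilibria} excludes countably many
scalings and covers only two groups; it would be good to know whether either
restriction is needed. For three or more groups with integer bids, we proved that
approximate equilibria exist, but we have no efficient algorithm for finding them.

\end{document}
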